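\documentclass[aps,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Zipf's law for driven systems with arbitrary nested sample spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample space reducing (SSR) processes model driven dissipative systems. Under slow driving they are believed to produce Zipf's law, however the system relaxes. Existing derivations rely on a totally ordered set of states, for which the stationary distribution can be written down. Here we treat finite systems whose sample spaces are nested in an arbitrary way. For uniform priors and any state-dependent driving rates, we prove that $r$ times the $r$th largest visiting probability is at most the rate of driving events in the $r$ most visited states. Together with elementary constraints, and up to replication of states, this inequality characterizes the stationary distributions that can occur. It implies that the exponent of the visit-weighted rank--frequency fit differs from one by at most $17/\ell$ whenever the mean relaxation time $\ell$ is at least $16$. The order $1/\ell$ is optimal. Under a condition on shortcuts, which we state, a bound of the same order holds for non-uniform priors, general acyclic relaxation rules and arbitrary driving. It also holds, with high probability, in single realizations of arbitrarily sparse random networks, provided that the states choose their links independently and that the averaged process, including its driving, satisfies the condition. We discuss the thermodynamic consequences.
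\end{abstract}

\maketitle

\section{Introduction}

Zipf's law is the observation that many unrelated systems distribute their activity over their states in the same way \cite{Zipf}. If the states are sorted by how often they occur, the frequency of the state with rank $r$ behaves as
\begin{equation}
p_{(r)}\propto r^{-\alpha}\ ,\qquad \alpha\approx 1\ .
\end{equation}
A law this common calls for an explanation that does not depend on the details of a model.

One candidate is \emph{sample space reduction} \cite{SSR15}. A system relaxes through a sequence of states, each of which leaves it fewer options than the one before, until a driving event lets it start again. For a ball that bounces down a staircase, slow driving gives $\alpha=1$ exactly. The exponent persists for a wide class of prior weights on the stairs. An argument with averaged transition probabilities, together with simulations, indicates that it also governs diffusion on directed networks \cite{SSR16}. State-dependent driving was solved in \cite{SSR18}. Hanel and Thurner \cite{HT} derived the corresponding maximum configuration entropy. It depends on two distributions, the distribution $p$ of visits and the distribution $p^*$ of driving events, and on the mean relaxation time $\ell$. They describe Zipf's law as an attractor of slowly driven systems that does not depend on how the system relaxes.

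The calculations behind this claim, and more recent treatments \cite{Korbel,Canon}, use a total order of the states. However, the defining property of an SSR process is only that its sample spaces are nested, and this gives a \emph{partial} order. A system may have to reduce several resources at once, or lose elements from a set. In a network, each state may moreover have access to only a few of the states below it. The product formulas of the staircase are then lost. To our knowledge, no general result on the rank--frequency distribution has been available for such systems.

Here we prove the attractor property for finite systems of this kind. Throughout, $\alpha$ is the exponent of the least squares fit of $\log p_{(r)}$ against $\log r$, with each state weighted by its visits. There are three results.
\begin{itemize}
\item \emph{Arbitrary nested sample spaces.} For uniform priors and any driving rates,
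\begin{equation}
\ell\, r\,p_{(r)}\le p^*_{(1)}+\dots+p^*_{(r)}\ ,\qquad\text{and}\qquad |\alpha-1|\le 17/\ell\quad\text{if }\ell\ge16\ ,
\end{equation}
where both distributions are listed in the rank order of $p$ (Theorem~\ref{thm1}). Conversely, every rational pair $(p,p^*)$ that obeys the first inequality and some elementary constraints occurs, up to replication of states (Theorem~\ref{thm2}).
\item \emph{Arbitrary priors and driving.} For any acyclic relaxation and any driving process, $|\alpha-1|=O(\langle\kappa^2\rangle/\ell)$ when this ratio is small (Theorem~\ref{thm3}). The number $\kappa_x$ measures how hard it is to skip the state $x$. For an SSR process it is bounded if the prior weight of a state is at most a fixed multiple of the mean weight in its sample space.
\item \emph{Disordered networks.} Let the states draw their transition rules independently, and let the averaged process, including its driving, have bounded $\kappa$. For large $\ell$, Zipf's law then holds with high probability in a single realization, and in a histogram of as many runs as there are states (Theorem~\ref{thm4}). This covers networks with one link per state.
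\end{itemize}

Several ingredients have precedents. The staircase law is a form of R\'enyi's theorem on records \cite{Renyi}. Descending chains in several dimensions were studied by Gnedin \cite{Gnedin}, who determined their length. That a broad distribution of $\log p$ produces Zipf's law was recognized in \cite{MB,SNM,ACL}, and Lemma~\ref{lem} is a quantitative version of this idea. Our rank inequality has the form of Doob's maximal inequality, and its converse parallels Rogers' description of the joint law of the maximum and the final value of a martingale \cite{Rogers}. The use of two runs in one environment is the second moment method known from directed polymers \cite{Bolt}.

\section{The Sample Space of Driven Systems without a Total Order}

Let $\Omega$ be a set of $W$ states. From a state $x$ the system relaxes to $y$ with probability $\phi(x,y)$, where $\lambda_x=\sum_y\phi(x,y)\le1$. With probability $1-\lambda_x$ a driving event occurs instead, and the next state is drawn from some distribution $\phi^*(x,\cdot)$. We always assume that relaxation is \emph{acyclic}: the states can be numbered so that every relaxation step lowers the number.

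The stretch of states between two driving events is a \emph{run}. Let $p$ be a stationary distribution. The mean length $\ell$ of a run, the distribution $p^*$ of its last state, and the distribution $d$ of its first state are given by
\begin{equation}
\frac1\ell=\sum_x(1-\lambda_x)p_x\ ,\qquad p^*_x=\ell\,(1-\lambda_x)p_x\ ,\qquad d_y=\sum_xp^*_x\,\phi^*(x,y)\ .
\end{equation}
Slow driving means that $\ell$ is large. It is convenient to work with $v=\ell p$. Stationarity reads $v=d+v\phi$, so that
\begin{equation}
v_y=\sum_xd_x\,g(x,y)\ ,\qquad g=1+\phi+\phi^2+\cdots\ .
\end{equation}
A run visits each state at most once. Hence $g(x,y)$ is the probability that a run which is at $x$ visits $y$, with $g(x,x)=1$, and $v_y$ is the probability that a run visits $y$.

\subsection{Driven Sample Space Reducing Processes on the Staircase}

We recall the standard case \cite{SSR15,SSR16,HT}. The states are $1,\dots,W$, with prior weights $q_i$. The system relaxes from $i$ to $j<i$ with probability proportional to $q_j$, and is restarted according to $q$. If it is driven only in the ground state, then
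\begin{equation}
v_i=\frac{q_i}{q_1+\dots+q_i}\ .
\label{stair}
\end{equation}
For uniform priors this is $v_i=1/i$, and $\ell=\log W+O(1)$. With uniform priors and arbitrary driving rates one has $v_{i-1}=v_i\,[1+\lambda_i/(i-1)]$. This is the same as $iv_i-(i-1)v_{i-1}=p^*_i$, and therefore
\begin{equation}
i\,v_i=p^*_1+\dots+p^*_i\ .
\label{stairid}
\end{equation}
If $\lambda_i=\lambda<1$ for all $i>1$, then $p_i\propto i^{-\lambda}(1+O(1/i))$, and $\ell\to1/(1-\lambda)$ as $W\to\infty$. The exponent then tends to $\lambda=1-1/\ell$.

\subsection{Driven Processes with Arbitrary Nested Sample Spaces}

Now let every state $x$ have a sample space $\Omega(x)\subset\Omega\setminus\{x\}$. We require only that
\begin{equation}
y\in\Omega(x)\quad\Longrightarrow\quad\Omega(y)\subset\Omega(x)\ .
\label{nest}
\end{equation}
Equivalently, $\Omega(x)$ is the set of states below $x$ in an arbitrary partial order. Given priors $q_x>0$ that sum to one, put $Q_x=\sum_{y\in\Omega(x)}q_y$. The \emph{driven SSR process} is
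\begin{equation}
\phi(x,y)=\lambda_x\frac{q_y}{Q_x}\quad\text{for }y\in\Omega(x)\ ,\qquad \phi^*(x,y)=q_y\ ,
\label{ssr}
\end{equation}
with $\phi(x,y)=0$ for $y\notin\Omega(x)$. The numbers $\lambda_x\in[0,1]$ are arbitrary, except that $\lambda_x=0$ in the ground states, where $\Omega(x)$ is empty.

As an example, let $\Omega=\{1,\dots,n\}^D$ describe $D$ resources, and let $\Omega(x)$ consist of all $y\ne x$ with $y_a\le x_a$ for every $a$. Take uniform priors and drive only in the ground state. The function $\sum_a\log x_a$ starts with mean at least $D(\log n-1)$, decreases by at most $2D$ per step on average, and ends at zero. Thus $\ell\ge\frac12\log n$ in every dimension.

\section{The Maximum Configurations of Driven Processes}

Suppose that $R$ runs of the process (\ref{ssr}) produce $k_x$ visits and $k_x^*$ driving events in state $x$. As in \cite{HT}, the probability of these histograms is a multiplicity $M(k,k^*)$ times the factor
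\[
\prod_xq_x^{k_x}(1-\lambda_x)^{k^*_x}(\lambda_x/Q_x)^{k_x-k_x^*}\ .
\]
By the law of large numbers, $(k/R,k^*/R)$ concentrates at $(v,p^*)$, which is the maximum configuration. For a general partial order we have no formula for $M$ or for $v$. We will see that neither is needed.

\subsection{A Criterion for Zipf's Law}

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the ranked values of a finite distribution. In this subsection all averages, and the root mean square $\|\cdot\|$, are taken with the weights $p_{(r)}$. Let $\mu$ and $\sigma$ be the mean and standard deviation of $\log r$, and let $\Delta$ be the standard deviation of $\log(rp_{(r)})$. The fitted exponent is
\begin{equation}
\alpha=-\frac{\mathrm{Cov}(\log p_{(r)},\log r)}{\sigma^2}\ ,\qquad\text{so that}\qquad|\alpha-1|\le\frac\Delta\sigma\ .
\end{equation}
Here $\sigma$ is the logarithmic range of the ranks that are typically visited, and $\Delta$ is the scatter about a line of slope $-1$. We say that Zipf's law holds if $\sigma$ is large and $\Delta/\sigma$ is small. Both properties follow from the smallness of one number,
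\begin{equation}
\Gamma(p)=\sum_r r\,p_{(r)}^2\ .
\end{equation}

Assume $\Gamma\le1/16$. By Chebyshev's inequality, the ranks with $|\log r-\mu|\le2\sigma$ carry a probability of at least $3/4$. The sum of $1/r$ over them is at most $1+4\sigma$. The Cauchy--Schwarz inequality gives $9/16\le\Gamma(1+4\sigma)$, and hence $\Gamma\sigma\ge1/8$.

To bound $\Delta$, put $L=\log(rp_{(r)}/\Gamma)$. We use $(\log u)_+^2\le4e^{-2}u$. Since $e^L$ has mean one, $\|L_+\|\le2/e$. For the negative part, let $h_r=r^{-1}e^{-\Gamma|\log r-\mu|}$ and $H=\sum_{r\ge1}h_r$. The function $h_r$ is decreasing, so $H\le1+2/\Gamma$ and $\Gamma H\le3$. We have
\begin{equation}
-L=\log\frac{h_r}{Hp_{(r)}}+\log(\Gamma H)+\Gamma\,|\log r-\mu|\ .
\end{equation}
The argument of the first logarithm has mean at most one, so $\|L_-\|\le2/e+\log3+\Gamma\sigma$. Because $(2/e)^2+(2/e+\log3)^2<4$, it follows that $\Delta\le\|L\|\le2+\Gamma\sigma\le17\,\Gamma\sigma$. This proves the criterion.

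\begin{lemma}\label{lem}
If $\Gamma\le1/16$, then $\sigma\ge1/(8\Gamma)$ and $|\alpha-1|\le\Delta/\sigma\le17\,\Gamma$.
\end{lemma}

\subsection{Processes with Uniform Priors}

\subsubsection{The Rank Inequality}

We show that Equation~(\ref{stairid}) survives on every partial order as an inequality. For $q_x=1/W$, stationarity reads
\begin{equation}
v_y=\frac1W+\sum_{x:\ y\in\Omega(x)}\frac{\lambda_xv_x}{|\Omega(x)|}\ .
\label{unif}
\end{equation}
If $y\in\Omega(y')$, then by (\ref{nest}) every term in the sum for $y'$ also occurs in the sum for $y$. Hence $v_y\ge v_{y'}$. A run that has entered the set $A=\{y:v_y\ge t\}$ therefore stays in it, and a run enters $A$ if and only if it ends in $A$.

For $y\in A$, let $a_y$ be the probability that $y$ is the first state of the run in $A$. It is given by the right-hand side of (\ref{unif}), with the sum restricted to $x\notin A$. Choose a maximal element $y'$ of $A$ that is equal to $y$ or above it. All states above $y'$ lie outside $A$, so $a_{y'}=v_{y'}\ge t$. By (\ref{nest}) again, $a_y\ge a_{y'}$. Summing over $y$ gives
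\begin{equation}
t\,|A|\le\sum_{y\in A}a_y=\sum_{y\in A}p^*_y\ .
\label{level}
\end{equation}
Now rank the states by $v$, breaking ties in any way, and take $t=v_{(r)}$. Each state of $A$ with rank beyond $r$ has $p^*_y\le v_y=t$. It can therefore be removed from both sides of (\ref{level}). In particular $rp_{(r)}\le1/\ell$, and so $\Gamma\le1/\ell$. With Lemma~\ref{lem} we obtain the first main result.

\begin{theorem}\label{thm1}
For every driven SSR process (\ref{ssr}) with uniform priors, and every rank $r$,
\begin{equation}
r\,v_{(r)}\le p^*_{(1)}+\dots+p^*_{(r)}\le1\ .
\label{rank}
\end{equation}
If $\ell\ge16$, then $\sigma\ge\ell/8$ and $|\alpha-1|\le\Delta/\sigma\le17/\ell$.
\end{theorem}

Note that no property of the partial order or of the driving rates enters except $\ell$. The staircase with constant $\lambda$ has $1-\alpha\to1/\ell$, so the order of the error cannot be improved. For the example with $D$ resources the theorem gives $\alpha=1+O(1/\log n)$, uniformly in $D$.

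There is also a pointwise statement. The ranks with $rp_{(r)}<\delta/(1+\log W)$ carry a total probability of at most $\delta$. If $\ell$ is proportional to $\log W$, which is the largest order that (\ref{rank}) allows, then $p_{(r)}$ lies within constant factors of $1/(\ell r)$ for all but a fraction $\delta$ of the visits.

\subsubsection{Which Configurations Occur}

We now show that there is no further law. Besides (\ref{rank}), every process with uniform priors obeys
\begin{equation}
v_{(1)}\ge\dots\ge v_{(W)}\ge\frac1W\ ,\qquad0\le p^*_{(r)}\le v_{(r)}\ ,\qquad\sum_rp^*_{(r)}=1\ .
\label{elem}
\end{equation}
Suppose that rational numbers with the properties (\ref{rank}) and (\ref{elem}) are given. We construct a process that realizes them.

Let $w_1<\dots<w_J$ be the distinct values of $Wv_{(r)}$, and call the index $j$ a level. Equation~(\ref{rank}) with $r=W$ shows that $w_1=1$. Let $n_j$ be the fraction of the states on level $j$, and let $z_j\le w_j$ be the mean of $Wp^*$ over them. Put
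\[
\varepsilon_j=\sum_{i\ge j}n_i\ ,\qquad \bar z_j=\frac1{\varepsilon_j}\sum_{i\ge j}n_iz_i\ .
\]
Then $\bar z_1=1$, and (\ref{rank}) gives $\bar z_j\ge w_j$. In particular $z_J=w_J$. Set $\pi_J=s_J=1$, and for $j<J$ set
\begin{equation}
\pi_j=\frac{\bar z_{j+1}-\bar z_j}{\bar z_{j+1}-w_j}\ ,\qquad s_j=\frac{\bar z_{j+1}-w_j}{\bar z_{j+1}-z_j}\ .
\end{equation}
We have $\bar z_{j+1}>w_j\ge z_j$ and $\varepsilon_j(\bar z_{j+1}-\bar z_j)=n_j(\bar z_{j+1}-z_j)$. Hence both numbers lie in $(0,1]$, and $\varepsilon_j\pi_js_j=n_j$. Note that $\pi_1=1$. Define probability distributions $\nu_j$ on the levels $i\ge j$ by $\nu_J=\delta_J$ and $\nu_j=\pi_j\delta_j+(1-\pi_j)\nu_{j+1}$, where $\delta_j$ is the point mass at $j$. By backward induction, the mean of $w_i$ under $\nu_j$ is $\bar z_j$.

Take $mW$ new states and regard them as one \emph{block} of level $1$. A block of level $j$ and size $B$ is processed as follows.

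If $s_j=1$, which means $z_j=w_j$, all its states become \emph{residents} of level $j$, with empty sample spaces. Otherwise $s_jB$ states become residents, and the rest are divided into blocks of the levels $i>j$, with sizes $B_i=(1-s_j)B\,\nu_{j+1}(i)$. The residents are divided into groups, one for each new block, with sizes
\begin{equation}
B_i\,\frac{w_i-w_j}{w_j-z_j}\ .
\label{group}
\end{equation}
These sizes add up to $(1-s_j)B(\bar z_{j+1}-w_j)/(w_j-z_j)=s_jB$, as they should. The sample space of a resident is the new block that belongs to its group.

Every group, and every block with $s_j=1$, is made up of equally many copies of each original state of level $j$. A copy of the state $r$ is given $\lambda=1-p^*_{(r)}/v_{(r)}$. There are finitely many blocks and all proportions are rational, so $m$ can be chosen to make all sizes integers. The sample spaces satisfy (\ref{nest}), because blocks are nested.

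We claim that, in Equation~(\ref{unif}), each state in a block of level $j$ receives a total of $w_j/(mW)$ from the driving and from the states outside the block. This is true for the first block. If it is true for some block, its residents have $v=w_j/(mW)$, since they receive nothing from inside it. A group then passes on $(w_j-z_j)/(mW)$ per member on average. By (\ref{group}), this adds $(w_i-w_j)/(mW)$ to each state of its new block, and the claim follows.

It remains to count the residents. After all blocks of the levels below $j$ have been processed, a fraction $\varepsilon_j$ of the states is unassigned, and the levels of their blocks are distributed according to $\nu_j$. This holds for $j=1$. Processing level $j$ assigns a fraction $\varepsilon_j\pi_js_j=n_j$ and leaves the others distributed according to $\nu_{j+1}$, so it holds for all $j$. Every original state thus has exactly $m$ copies.

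\begin{theorem}\label{thm2}
Let rational numbers $v_{(r)}$ and $p^*_{(r)}$ satisfy (\ref{rank}) and (\ref{elem}). For some integer $m$ there is a driven SSR process with uniform priors on $mW$ states, $m$ for each $r$, in which each of these $m$ states has $v=v_{(r)}/m$ and $p^*=p^*_{(r)}/m$.
\end{theorem}

Replication leaves $\ell$ unchanged and only shifts the rank--frequency plot along its logarithmic axes. Note also that, if $w=Wv$ and $z=Wp^*$ are read as random variables on $\Omega$, then (\ref{level}) says $t\,\mathrm{Prob}(w\ge t)\le\E[z;\,w\ge t]$. This is the inequality that links the maximum $w$ of a non-negative martingale to its final value $z$ \cite{Rogers}.

\subsection{Processes with Arbitrary Priors and Arbitrary Driving}

For non-uniform priors, $v$ need not increase along a run, and the argument above fails. What remains is that an SSR process can skip any state. We formulate this property for a general acyclic relaxation $\phi$. Choose numbers $c_x\in[0,\infty]$ such that
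\begin{equation}
\phi(u,x)\,\phi(x,z)\le c_x\,\phi(u,z)\qquad\text{for all }u,z\ .
\label{S1}
\end{equation}
The value $c_x=\infty$ is always allowed and imposes no condition. Let $N_x$ be the number of states $y\ne x$ with $g(x,y)>0$. The \emph{shortcut constant} of $x$ is
\begin{equation}
\kappa_x=1+N_x\,\frac{c_x}{1+c_x}\ ,
\end{equation}
where the fraction equals one if $c_x=\infty$. We call the driving \emph{compatible} if it obeys the same condition,
\begin{equation}
d_x\,\phi(x,z)\le c_x\,d_z\qquad\text{for all }x,z\ .
\label{S2}
\end{equation}

For the SSR process (\ref{ssr}), nesting shows that $c_x=q_x/Q_x$ satisfies both conditions. In the ground states we take $c_x=0$. Hence
\begin{equation}
\kappa_x\le1+\frac{|\Omega(x)|\,q_x}{q_x+Q_x}\ .
\label{kssr}
\end{equation}
This is at most $2$ if lower states have at least the weight of higher ones, as for uniform or Boltzmann priors. It is at most $a+2$ for the priors $q_i\propto i^a$, $a\ge0$, on the staircase. Changing the non-zero entries of $\phi$ and $d$ by factors between $1/B$ and $B$ increases $\kappa_x$ by at most a factor $B^3$.

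\subsubsection{Compatible Driving}

Assume (\ref{S1}) and (\ref{S2}), and discard the states with $v_x=0$. For $y\ne x$, the product $v_xg(x,y)$ is the total probability of all initial pieces of runs that pass through $x$ and end at $y$. Deleting $x$ from such a piece gives a piece that avoids $x$ and still ends at $y$. By (\ref{S1}), or by (\ref{S2}) if $x$ comes first, its probability is at least $1/c_x$ times that of the original. Different pieces remain different, since the numbering of the states fixes the place where $x$ has to be reinserted. Therefore $v_y\ge(1+1/c_x)\,v_xg(x,y)$. Summing over $y$, and including the term $y=x$, we find
\begin{equation}
\sum_yg(x,y)\,\frac{v_x}{v_y}\le\kappa_x\ .
\label{key}
\end{equation}
All further estimates come from this inequality.

Let $n(t)$ be the number of states with $v_y\ge t$, and let $a_t(x)$ be the probability that $x$ is the first such state in a run. Each of these states satisfies $v_y=\sum_xa_t(x)g(x,y)$. Dividing by $v_y$ and summing over them gives
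\begin{equation}
n(t)\le\sum_xa_t(x)\,\frac{\kappa_x}{v_x}\ ,\qquad\text{and in particular}\qquad r\,v_{(r)}\le\max_x\kappa_x\ .
\label{weak}
\end{equation}
We have $\sum_xa_t(x)\le1$ and $a_t(x)\le v_x$. The Cauchy--Schwarz inequality thus yields $n(t)^2\le\sum_{x:\,v_x\ge t}\kappa_x^2/v_x$. Integrating over $t$,
\begin{equation}
\Lambda(v):=\int_0^\infty2t\,n(t)^2\,dt=\sum_r(2r-1)\,v_{(r)}^2\le\sum_xv_x\kappa_x^2=\ell\,\langle\kappa^2\rangle\ ,
\label{Lam}
\end{equation}
where $\langle\kappa^2\rangle=\sum_xp_x\kappa_x^2$. Since $\Gamma(p)\le\Lambda(v)/\ell^2$, this gives $\Gamma\le\langle\kappa^2\rangle/\ell$.

\subsubsection{Arbitrary Driving}

Now let $\phi^*$ be arbitrary. It may, for instance, always lift the system to its highest state. Write $v=d+v'$, where $v'=(d\phi)g$ counts the visits after the first state of a run. The vector $d\phi$ has total mass at most one, and it satisfies (\ref{S2}) as a consequence of (\ref{S1}). The derivation of (\ref{Lam}) therefore applies to $v'$ and gives $\Lambda(v')\le\sum_xv'_x\kappa_x^2\le\ell\langle\kappa^2\rangle$. Also $\Lambda(d)=\sum_{x,y}\min(d_x,d_y)^2\le1$.

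If $v_y\ge t$, then $d_y\ge t/2$ or $v'_y\ge t/2$. Minkowski's inequality gives
\[
\Lambda(v)^{1/2}\le2\Lambda(d)^{1/2}+2\Lambda(v')^{1/2}\le4\,(\ell\langle\kappa^2\rangle)^{1/2}\ .
\]

\begin{theorem}\label{thm3}
For every acyclic relaxation, every driving process, and every stationary distribution $p$,
\begin{equation}
\Gamma(p)\le16\,\frac{\langle\kappa^2\rangle}{\ell}\ .
\end{equation}
For compatible driving, and in particular for every process (\ref{ssr}), the factor $16$ can be omitted. Whenever the resulting bound is at most $1/16$, Lemma~\ref{lem} applies and $|\alpha-1|$ is at most $17$ times that bound.
\end{theorem}

A condition of this kind is necessary. On the staircase driven only in its ground state, Equation~(\ref{stair}) gives $\kappa_i=1+(i-1)v_i$, so that $\kappa$ is bounded exactly when $v_i=O(1/i)$. The priors $q_i\propto2^i$ produce long runs and an almost flat distribution. Nesting matters as well. If the only allowed step is $i\to i-1$ and the restart is uniform, then $\ell=(W+1)/2$ but $p_{(r)}\propto W+1-r$.

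\subsection{Processes on Disordered Networks}

A sparse network has almost no shortcuts, so Theorem~\ref{thm3} says little about it. We show that it is enough for shortcuts to exist on average.

Let $\phi^\omega$ be a random relaxation matrix whose rows $\phi^\omega(x,\cdot)$ are independent and otherwise arbitrary. The matrix is drawn once and then kept fixed. After each driving event the system restarts from a fixed distribution $d$. Assume that the mean $\phi=\E\phi^\omega$ is acyclic, that $\phi$ and $d$ satisfy (\ref{S1}) and (\ref{S2}), and put $\kappa=\max_x\kappa_x$. The symbols $v,g,\ell$ refer to the averaged process, and $v^\omega,\ell^\omega$ to the realization. A run never uses a row twice, so $\E v^\omega=v$ and $\E\ell^\omega=\ell$. We again discard the states with $v_x=0$. Below, $C$ denotes absolute constants.

\subsubsection{Visiting Probabilities}

The moment $\E(v^\omega_y)^2$ is the probability that two independent runs in the same network both visit $y$. Let $x$ be their first common state. Before $x$ the two runs use disjoint sets of rows. The probability that they first meet at $x$ is therefore a number $m_x\le v_x^2$. From $x$ on, the first run uses only rows that neither run has used before. Hence
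\begin{equation}
\E(v^\omega_y)^2\le\sum_xv_x^2\,g(x,y)\ .
\end{equation}
Together with (\ref{key}), this gives
\begin{equation}
\sum_y\frac{\E(v_y^\omega)^2}{v_y}\le\sum_xv_x\sum_yg(x,y)\frac{v_x}{v_y}\le\kappa\ell\ .
\end{equation}
Let $r(y)$ be the rank of $y$ in the averaged process. By (\ref{weak}), $r(y)\le\kappa/v_y$. For any non-negative vector $f$, the sum $\sum_yr(y)f_y^2$ is at least $\sum_rrf_{(r)}^2$, because the decreasing order minimizes it. Consequently
\begin{equation}
\E\sum_rr\,(v^\omega_{(r)})^2\le\kappa^2\ell\ .
\label{quench}
\end{equation}

\subsubsection{Relaxation Time}

To normalize (\ref{quench}) we need to know that $\ell^\omega$ is close to $\ell$. Let $\tau_x$ be the length of a run of the averaged process that starts at $x$, and let $\ell_x=\E\tau_x=\sum_yg(x,y)$.

By (\ref{key}), the states with $v_y<v_x$ contribute at most $\kappa$ to $\ell_x$. Each band $t\le v_y<2t$ contributes at most $2\kappa$, as one sees by applying (\ref{key}) at the first state that the run visits in the band. Since $v_y\le1$, we get
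\[
\ell_x\le\kappa\,[3+2\log_2(1/v_x)]\le C\kappa\,v_x^{-1/4}\ .
\]
H\"older's inequality and (\ref{key}) then give
\begin{equation}
\E\tau_x^2\le2\sum_yg(x,y)\,\ell_y\le C\kappa\Big(\frac{\kappa}{v_x}\Big)^{1/4}\ell_x^{3/4}\le C\kappa^2v_x^{-1/2}\ .
\end{equation}

The variance of $\ell^\omega$ is the covariance of the lengths of two runs in the same network. Until they meet, these runs have the same joint law as runs in two independent networks. After a first meeting at $x$, the covariance of their remaining lengths is at most $\E\tau_x^2$. Using $v_{(r)}\le\min(1,\kappa/r)$, we obtain
\begin{equation}
\mathrm{Var}\,\ell^\omega\le\sum_xm_x\,\E\tau_x^2\le C\kappa^2\sum_xv_x^{3/2}\le C\kappa^3\ .
\label{var}
\end{equation}

\subsubsection{Observed Histograms}

Finally, let $k$ be the histogram of $R\ge W$ runs in one realization, and let $N=\sum_yk_y$. Given $\omega$, the count $k_y$ is binomial with parameters $R$ and $v_y^\omega$. Thus $\E(k_y/R)^2\le\E(v^\omega_y)^2+v_y/R$. The argument for (\ref{quench}), with $r(y)\le W$ in the additional term, gives
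\[
\E\sum_rr\,(k_{(r)}/R)^2\le\kappa^2\ell+W\ell/R\le2\kappa^2\ell\ .
\]
A run has at most $W$ states, so (\ref{var}) implies $\mathrm{Var}(N/R)\le C\kappa^3+W\ell/R\le C\kappa^3+\ell$. We apply Markov's inequality to the first bound, and Chebyshev's inequality to the event $N/R<\ell/2$. For the stationary distribution we do the same with (\ref{quench}) and (\ref{var}).

\begin{theorem}\label{thm4}
Let the rows of $\phi^\omega$ be independent, let the restart distribution $d$ be fixed, and let the averaged process be acyclic with compatible driving and $\kappa_x\le\kappa$. For every $\delta\in(0,1)$, the stationary distribution $p^\omega$ satisfies
\begin{equation}
\Gamma(p^\omega)\le\frac{8\kappa^2}{\delta\,\ell}
\end{equation}
with probability at least $1-\delta-C(\kappa^3+\ell)/\ell^2$. The same holds for the empirical distribution $k/N$ of $R\ge W$ runs. In particular, if $\kappa$ stays bounded and $\ell\to\infty$, then in probability $\sigma\to\infty$, $\Delta/\sigma\to0$ and $\alpha\to1$.
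\end{theorem}

For example, take any nested sample spaces and a uniform restart. Let each state $x$ independently keep some links into $\Omega(x)$ and put weights on them, by any rule that treats the elements of $\Omega(x)$ symmetrically. The averaged process is then of the form (\ref{ssr}) with uniform priors, so $\kappa\le2$. On the staircase with at least one link for every state $i>1$, we have $\ell=\log W+O(1)$.

For the Erd\H os--R\'enyi acyclic network, each link $i\to j$ with $j<i$ is present with probability $\theta$. The walker follows a uniformly chosen link, and is restarted at a uniformly chosen node when there is none. The averaged process has $1-\lambda_i=(1-\theta)^{i-1}$. Equation~(\ref{stairid}) and $v_s\le1/s$ give $iv_i\ge1-(1-\theta)^i/(\theta i)\ge1/2$ for $i\ge1/\theta$. Hence $\ell\ge\frac12\log(\theta W/2)$. Zipf's law therefore holds in a typical single network as soon as the mean degree diverges, however slowly. This proves, for uniform restarts, the behavior proposed for such networks in \cite{SSR16}.

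Note that compatibility cannot be dropped from Theorem~\ref{thm4}. With one link per state and a fixed starting state, all runs coincide and the histogram is flat.

\section{Thermodynamic Interpretation}

Following \cite{MB}, assign to each state the energy $E=-\log p_x$. The logarithm of the rank is then the microcanonical entropy $S(E)$. The function $\psi(\beta)=\log\sum_xp_x^\beta$ is its canonical counterpart, and $\psi''(1)=\mathrm{Var}\,E$ is the heat capacity. Lemma~\ref{lem} says that $S(E)=E+\mathrm{const}$ over the range of typical energies, up to a relative error $17\,\Gamma$. In the Legendre transformation from $E$ to $\beta$, this entire range thus corresponds to $\beta\approx1$, as at a critical point.

For a process (\ref{ssr}) with uniform priors and $\ell\ge34$, the standard deviation of $E$ is at least $\sigma-\Delta\ge\sigma/2$. Therefore
\begin{equation}
\psi''(1)\ge\frac{\ell^2}{256}\ .
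\end{equation}
Slow driving forces the heat capacity to diverge, without any tuning of the sample spaces.

For uniform priors, the rank inequality also bounds the work done by the driving process. A driving event lifts the system from a state distributed as $p^*$ to one distributed as $q$. With $w=Wv\ge1$, Equation~(\ref{level}) reads $t\,q(w\ge t)\le p^*(w\ge t)\le1$. Hence
\begin{equation}
\langle E\rangle_q-\langle E\rangle_{p^*}=\int_1^\infty\big[p^*(w\ge t)-q(w\ge t)\big]\frac{dt}t\ \ge\ \int_1^\infty q(w\ge t)\,dt-\int_1^\infty\frac{dt}{t^2}=\ell-2\ .
\end{equation}
A run contains $\ell-1$ relaxation steps on average. In long runs each step therefore dissipates, on average and to leading order, at least one unit of this energy. The staircase with constant $\lambda$ gives $\ell-2+1/\ell$ for $W\to\infty$, so the bound is asymptotically attained.

Away from slow driving, the exponent does depend on the sample spaces. Take uniform priors and $\lambda_x=\lambda<1$ outside the ground states. Let $\eta$ be the total probability of the ground states, and put $F_r=p_{(1)}+\dots+p_{(r)}+\eta/(1-\lambda)$. Then (\ref{rank}) implies $r(F_r-F_{r-1})\le(1-\lambda)F_r$. Since $1-(1-\lambda)/r\ge(1-1/r)^{1-\lambda}$ and $F_W\ge1$, we find
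\begin{equation}
p_{(1)}+\dots+p_{(r)}\ge\Big(\frac rW\Big)^{1-\lambda}-\frac\eta{1-\lambda}\ .
\end{equation}
When $\eta$ is negligible, the power law $r^{-\lambda}$ of the staircase is thus the least concentrated distribution that this driving rate permits.

Steeper laws do occur. Arrange the states in layers such that the layers from the $j$th on contain $Wb^{-j}$ states, and let the sample space of a state consist of all later layers. By (\ref{unif}), $v$ grows by the factor $1+\lambda(b-1)$ from one layer to the next. At the ranks $Wb^{-j}$ this is a power law with exponent $\log[1+\lambda(b-1)]/\log b$, which runs from $\lambda$ to $1$ as $b$ runs from $1$ to $\infty$. Only in the limit $\lambda\to1$ does this interval shrink to a point.

\section{Conclusions}

We have proved that Zipf's law is an attractor of slowly driven SSR processes on every finite system of nested sample spaces, provided that the shortcut constants remain bounded in mean square. This is automatic for uniform priors. The deviation of the fitted exponent from one is controlled by the inverse relaxation time, and neither the number of states nor the partial order enters. For uniform priors, the reason is one inequality between the two distributions $p$ and $p^*$ of the maximum configuration principle. It is an identity on the staircase, and up to replication of states it is the only non-trivial constraint on the pair.

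The mechanism is that a relaxing system can skip states. It is enough that it can do so on average. For this reason the law survives in individual random networks with independently chosen links, even when each state has a single successor.

The results have limits. They concern the ranks that carry the visits, and Theorem~\ref{thm2} shows that arbitrarily large dips below the Zipf line are possible at other ranks. For bounded $\kappa$ and compatible driving, $\ell$ is at most of order $\log W$, so the guaranteed approach to $\alpha=1$ is slow in the system size. We have not treated networks with dependent rows, or networks whose upward links are themselves quenched. Nor have we computed the maximum configuration entropy of a general partial order. The estimates above show that the approach to Zipf's law can be established without it.

\end{document}
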